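# Boolean Queries on Subset Sketches: A Quasi-Polynomial Characterization via Stable Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $M$ users holds $n$ private bits and publishes only sketches of subsets of these bits, as proposed by Mishra and Sandler. Such sketches answer conjunctive queries. Mishra and Sandler asked for a description, preferably a query language, of the queries that reduce to few conjunctive queries. They also suggested that sketches might answer more than these.

We settle both questions, up to quasi-polynomial factors, for Boolean queries defined on all profiles. Call a decision list *stable* if the rule that fires always mentions every bit whose flip would change the answer. We show that each of the following is at most quasi-polynomial in $n$ and any one of the others:

- the number of users needed to estimate the query to constant error;
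- the number of conjunctive queries needed to express it exactly;
- the length of its shortest stable list;
- the number of conjunctions needed to cover its sensitive bits.

The lower bound on users assumes truly random hash tables and a constant privacy budget. It holds for every estimator and every choice of subsets. The quasi-polynomial loss is unavoidable: some query needs only $\mathrm{poly}(n)$ users but $n^{\Omega(\log^2 n)}$ conjunctive queries. In the same model, the query $a+b<2^q$ on $q$-bit attributes needs $2^{\Omega(\sqrt q)}$ users.

## 1 Introduction

When no party is trusted with private data, users must randomize the data before releasing it. Randomized response [13] flips each bit separately, which works poorly for queries involving many bits. Mishra and Sandler [10] instead let a user publish a short *sketch* of a whole subset of bits. From $M$ such sketches one can estimate the frequency of any conjunction on that subset with error $O(1/\sqrt M)$, however large the subset is.

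Other queries are answered by writing them as linear combinations of conjunctions. This is done in [10] for means, intervals and decision trees. The first open problem there is to describe all queries that need few conjunctions, ideally by a language. Appendix E of [10] also treats a query, $a+b<2^q$, that appears to need exponentially many, as a sign that sketches may be more powerful.

The obvious languages do not work. Decision trees are too weak, since some sums of $q$ disjoint conjunctions need trees with $2^{\Omega(q)}$ leaves. Decision lists of conjunctions [12] are too strong: the query $a+b<2^q$ is a list of $2q+1$ rules, and we show that sketches cannot answer it with polynomially many users.

The right language lies in between. We require that the rule deciding a profile mention every bit on which the answer for that profile hinges. We call such a list *stable*.

**Our Contributions** Let $f$ be a Boolean query defined on all $n$-bit profiles. Theorem 4.6 has two parts.

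1. Suppose that $f$ can be estimated to constant error from the subset sketches of $M$ users, with truly random hash tables and privacy budget $\varepsilon$. Put $\lambda=\varepsilon+\log 2M$. Then $f$ has a stable list of length $2^{O(\lambda^{20}\log^4 n)}$. Moreover, $2^{O(\lambda^2\log n)}$ conjunctions cover the sensitive bits of $f$, and this second bound is tight.

2. Suppose that $S$ conjunctions cover the sensitive bits of $f$, as the rules of a stable list do. Then $f$ is exactly a sum of $n^{O(\log^2 2S)}$ conjunctions with coefficients $\pm1$.

So no estimator, however clever, takes subset sketches beyond stable lists, and every stable list can be answered by adding and subtracting conjunctive queries.

The characterization is quasi-polynomial, whereas [10] hoped for polynomial cost. Section 4.1 shows that this loss is necessary, both between users and conjunctive queries and between stable lists and conjunctive queries. Stability is a semantic condition, and we give no efficient procedure for testing it or for finding the list. Our lower bounds concern sketches of subsets. They do not apply if a user may sketch an arbitrary function of the profile, such as $f$ itself.

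**Related Work** Earlier work concerns either (a) the accuracy of local privacy or (b) sparse polynomials for Boolean functions.

In the first group, Bassily and Smith [2] showed that one bit per user suffices for frequency estimation. Edmonds, Nikolov and Ullman [6] characterized the cost of a workload of linear queries, under arbitrary non-interactive local protocols, by a factorization norm. Lemma 4.5 adapts their duality argument to sketches.

The second group is closest to this paper. Knop, Lovett, McGuire and Yuan [9] showed that a Boolean function which is a short combination of *unnegated* conjunctions has a shallow decision tree with AND queries. With negations allowed, Chattopadhyay, Dahiya and Lovett [3] showed that a *monotone* function with a short approximate combination has a small decision tree, and noted that this fails in general. They then proved that, for all total functions, the exact and approximate numbers of conjunctions are quasi-polynomially related [4]. We do not claim that relation, which compares two algebraic measures. Our contribution is to show that both are equivalent to a rule language and to a covering number, with no monotonicity assumption. The covering statement is an analogue for size of Huang's sensitivity theorem [8], which it uses.

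We borrow several ideas. The walks in Section 4 are adaptive restrictions in the style of [3, 4]. The separating sets of [3] are a fooling-set counterpart of our covers. Lemma 3.2 follows the hitting-set approach of [9], and Lemma 3.3 is a halving argument in the style of [1].

## 2 Preliminaries

A *profile* is a string $x\in\{0,1\}^n$, where $n\ge2$. A *query* is a function $f:\{0,1\}^n\to\{0,1\}$. Its answer on a database is the fraction of users whose profile satisfies it. Logarithms are to base 2.

**Definition 1** *A* sketch *of a subset $B\subseteq[n]$ consists of a public table and a message. The table has one row $R_v$ for each $v\in\{0,1\}^B$, drawn independently from a common finite distribution. A user with profile $x$ draws the message $s$ from a finite distribution $\pi(\cdot\mid R_{x_B})$. The sketch has* cost *$\varepsilon$ if $\pi(s\mid R)\le e^{\varepsilon}\pi(s\mid R')$ for all $s,R,R'$.*

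Algorithm 1 of [10] has this form when its function $H$ is truly random and a failure is replaced by a uniform key. The row $R_v$ lists $H(id,B,v,s)$ for all keys $s$. We also allow a user to publish a single bit flipped with probability $1/(1+e^\varepsilon)$, at cost $\varepsilon$.

In a *scheme with budget $\varepsilon$*, users act once each, in turn. Each publishes any number of sketches of total cost at most $\varepsilon$, using fresh independent tables and coins. The subsets and distributions may depend on $f$, on public coins and on everything published by earlier users. The estimate is an arbitrary function of the public data. The scheme *answers* $f$ if its expected absolute error is at most $1/4$ on every database of $M$ profiles. Let $M(f)$ be the least $M$ for which a scheme with budget 1 answers $f$.

**Conjunctive queries** We identify a conjunction $C$ of literals with the subcube it defines and with its indicator function. It *mentions* the bits in $\mathrm{var}(C)$. The empty conjunction is allowed. The *terms* of a real combination $\sum_C c_C\,C$ are its conjunctions, and its *weight* is $\sum_C|c_C|$.

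Let $N(f)$ be the least number of terms in a combination equal to $f$. Let $W(f)$ be the least weight of a combination that is within $1/3$ of $f$ at every profile.

**Sensitive bits** Write $x^B$ for $x$ with the bits in $B$ flipped, and $x^i$ for $x^{\{i\}}$. A block $B$ is *sensitive* at $x$ if $f(x^B)\ne f(x)$. A bit $i$ is sensitive if $\{i\}$ is.

**Definition 2** *A* cover *of $f$ is a family of conjunctions such that every profile $x$ satisfies a member that mentions all bits sensitive at $x$. The least size of a cover is $\sigma(f)$.*

We use two known results about functions $h:\{0,1\}^k\to\{0,1\}$.

**Fact 2.1 (Nisan and Szegedy [11])** *There is an absolute integer constant $c\ge1$ with the following property. If all $k$ bits of $h$ are sensitive at some point, and a polynomial of degree at most $d$ is within $2/5$ of $h$ everywhere, then $k\le cd^2$.*

The usual statement has error $1/3$. Composing with a fixed univariate polynomial gives this form.

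**Fact 2.2 (Huang [8])** *If the multilinear polynomial of $h$ has degree $k$, then at some point at least $\sqrt k$ bits are sensitive.*

**An approximating combination** Throughout, put
$$W=W(f),\qquad L=\log(2+W),\qquad d=\lceil L\rceil+8 .$$
We fix a combination $P$ that has weight at most $W$, has $O(1+nW^2)$ terms, and is within $0.35$ of $f$ everywhere. It exists by a standard sampling argument [7]: sample terms of an optimal combination with probabilities $|c_C|/W$, average the functions $W\,\mathrm{sign}(c_C)\,C$, and apply Hoeffding's inequality at each of the $2^n$ profiles.

Since $W2^{-d}\le1/256$, Markov's inequality gives the following.

> **(1)** If, in a random experiment, each term of $P$ is *bad* with probability at most $2^{-d}$, then with probability more than $4/5$ the bad terms have weight at most $1/50$.

After discarding terms of weight at most $2/50$ from $P$, the error is still below $2/5$, so Fact 2.1 applies.

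## 3 Stable lists

A *decision list* is a sequence of rules $(Q_1,b_1),\dots,(Q_S,b_S)$, where each $Q_j$ is a conjunction and $b_j\in\{0,1\}$. Every profile must satisfy some $Q_j$. The first such rule *fires* and outputs $b_j$.

**Definition 3** *A decision list computing $f$ is* stable *if, for every $x$, the rule that fires on $x$ mentions all bits sensitive at $x$. The least length of a stable list for $f$ is $\mathrm{SL}(f)$.*

The conjunctions of a stable list form a cover, so $\sigma(f)\le\mathrm{SL}(f)$. In this section we build a short stable list from $P$.

**Intuition** We first attach to each profile $x$ an *anchor*. This is a conjunction, taken from a small family, such that rerandomizing any bits it does not mention rarely changes $f(x)$. Anchors let us pass from particular profiles to random ones.

Now suppose that many undecided profiles each have a sensitive bit that the current rule does not mention. If their anchors often exclude one another, then adding anchors to the rule removes many of these profiles. Otherwise, many of them lie in one common subcube, and a random point of that subcube is sensitive to all their bits at once. By Fact 2.1, some term of $P$ then mentions many of these bits, and we add its variables to the rule. Either way we make progress.

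**The Algorithm**

---

**Algorithm 1** BUILDING A STABLE LIST

**Input:** A query $f$ and the combination $P$.
**Output:** A stable list for $f$.

1. Set $X=\{0,1\}^n$.
2. Let $Q$ be the empty conjunction.
3. Strengthen $Q$, keeping $X\cap Q$ nonempty, until $f$ is constant on $X\cap Q$ (Lemma 3.3).
4. Strengthen $Q$, keeping $X\cap Q$ nonempty, until it mentions every sensitive bit of every $x\in X\cap Q$ (Lemma 3.4).
5. Append $Q$ to the list with the value of $f$ on $X\cap Q$. Replace $X$ by $X\setminus Q$. If $X\neq\emptyset$, go to step 2.

---

**Analysis of the algorithm** Set
$$k=cd^2+1,\qquad \eta=\frac1{8k},\qquad w=d+\lceil\log(1/\eta)\rceil,\qquad t=8cw^2 .$$
Then $w=O(L)$ and $k,t=O(L^2)$. Call a block *small* if it has at most $t$ bits.

**Lemma 3.1 (Small blocks control a subcube)** *Let $\Phi$ be a subcube containing $x$. Suppose that no small block of free bits of $\Phi$ is sensitive at $x$. Then a uniform $z\in\Phi$ has $f(z)\ne f(x)$ with probability at most $\eta$.*

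**Proof.** By negating variables, assume $x=0$. Identify a profile with its set of ones.

A term with at least $w$ positive literals has all of them satisfied by $z$ with probability at most $2^{-w}\le\eta2^{-d}$. By Markov's inequality, except with probability $\eta$, the terms for which this happens have weight at most $1/50$. Fix such a $z$ and discard those terms. We show that $f(z)=f(0)$.

Otherwise, take an inclusion-minimal $B\subseteq z$ with $f(B)\ne f(0)$. Then $|B|>t$, and every bit of $B$ is sensitive at the profile $B$. Choose $T\subseteq B$ uniformly. Call a term bad if it has at least $w$ negative literals on $B$ and all of these lie in $T$. This has probability at most $2^{-w}$. By (1), there is a $T$ with $|T|\ge|B|/2$ for which the bad terms have weight at most $1/50$. Discard them too.

Consider the subcube through the profile $B$ with free bits $T$. A term that does not vanish on it has all its positive literals in $B\subseteq z$, and all its negative literals on $B$ lie in $T$. If the term was not discarded, its degree on the subcube is therefore below $2w$. Fact 2.1 gives $|B|/2\le4cw^2$, which contradicts $|B|>t$. ■

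**Lemma 3.2 (Few anchors suffice)** *There is a family $\mathcal K$ of conjunctions with $\log|\mathcal K|=O(L^7\log^2n)$ such that every $x$ satisfies some $K(x)\in\mathcal K$ that mentions a bit of every small block sensitive at $x$.*

**Proof.** Call a term of $P$ *close* if $x$ violates at most $kt$ of its literals. Put $\delta=d/(6k)$. Let $\mathcal B$ be any nonempty collection of small blocks sensitive at $x$. We claim that the variables of some close term meet at least a $\delta$ fraction of $\mathcal B$.

Suppose not. Draw $B_1,\dots,B_k$ independently and uniformly from $\mathcal B$. For $y\in\{0,1\}^k$, let $x(y)$ be $x$ with the bits of $\bigcup_{j:y_j=1}B_j$ flipped, and let $h(y)=f(x(y))$. All $k$ bits of $h$ are sensitive at $y=0$.

A term that is not close vanishes at every $x(y)$. A close term $C$ depends only on those $y_j$ for which $B_j$ meets $\mathrm{var}(C)$. There are $d$ or more such $j$ with probability at most $\binom kd\delta^d\le(e/6)^d\le2^{-d}$. By (1), for some draw, $h$ is within $2/5$ of a polynomial of degree below $d$. Since $k>cd^2$, this contradicts Fact 2.1 and proves the claim.

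There are at most $(n+1)^t$ small blocks. Apply the claim repeatedly to the sensitive ones not yet met. This gives $O(t\log n/\delta)=O(L^3\log n)$ close terms whose variables meet them all. Let $K(x)$ fix these variables to their values in $x$.

The conjunction $K(x)$ is determined by the chosen terms and by the literals of each that $x$ violates. This takes $O(L^4\log n)$ bits per term, which gives the bound on $|\mathcal K|$. ■

We call $K(x)$ the *anchor* of $x$. By the two lemmas, for every subcube $\Phi$,
$$x\in\Phi\subseteq K(x)\quad\Longrightarrow\quad\Pr_{z\in\Phi}[f(z)\ne f(x)]\le\eta. \tag{2}$$

**Lemma 3.3 (Fixing the answer)** *Step 3 can be done by adding at most $2\log|\mathcal K|+1$ anchors to $Q$.*

**Proof.** Let $\mathcal A_b=\{K(x):x\in X\cap Q,\ f(x)=b\}$, and suppose that $\mathcal A_0$ and $\mathcal A_1$ are both nonempty. Take $K_0\in\mathcal A_0$ and $K_1\in\mathcal A_1$.

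Either adding $K_0$ to $Q$ removes $K_1$ from $\mathcal A_1$, or adding $K_1$ removes $K_0$ from $\mathcal A_0$. Otherwise $K_0\cap K_1$ would contain, for each $b$, a profile with value $b$ and anchor $K_b$. By (2), $f$ would then take each value on more than half of $K_0\cap K_1$.

One of the two alternatives holds for at least half of the pairs. So some anchor removes at least half of the opposite set. Adding it keeps $X\cap Q$ nonempty, because it is the anchor of a member. Each such step at least halves $|\mathcal A_0||\mathcal A_1|$, which starts at no more than $|\mathcal K|^2$. ■

For step 4, a *witness* is a pair $(x,i)$ such that $x\in X\cap Q$, bit $i$ is sensitive at $x$, and $i\notin\mathrm{var}(Q)$. Its *type* is $(i,G)$, where $G$ fixes the bits
$$\mathrm{var}(K(x))\cup\mathrm{var}(K(x^i))\cup\{i\}$$
to their values in $x$. There are at most $2n|\mathcal K|^2$ possible types. Applying (2) to $\Phi$, and to $\Phi$ with bit $i$ flipped, gives
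$$x\in\Phi\subseteq G\quad\Longrightarrow\quad\Pr_{z\in\Phi}[\,i\text{ is not sensitive at }z\,]\le2\eta. \tag{3}$$

Let $\mathcal T(Q)$ be the set of types of witnesses. Strengthening $Q$ can only shrink this set, and step 4 ends when it is empty. A *move* is either

- an intersection of at most $k$ conjunctions $G$ from possible types, or
- a term of $P$ with at most $k+d$ of its literals negated.

A move $R$ is *legal* if $X\cap Q\cap R\ne\emptyset$. A type *survives* $R$ if it belongs to $\mathcal T(Q\wedge R)$.

**Lemma 3.4 (Mentioning the sensitive bits)** *If $\mathcal T(Q)\neq\emptyset$, then some legal move removes at least a fraction $\beta=1/(4k^2)$ of $\mathcal T(Q)$.*

**Proof.** Suppose not. Draw types $(i_1,G_1),\dots,(i_k,G_k)$ independently and uniformly from $\mathcal T(Q)$.

*The types have witnesses in a common subcube.* Let $R_j=G_1\cap\dots\cap G_j$, with $R_0$ the empty conjunction. The first type survives $R_0$. If type $j$ survives $R_{j-1}$, it has a witness in $X\cap Q\cap R_j$. Then $R_j$ is legal, so type $j+1$ survives $R_j$ with conditional probability at least $1-\beta$. Hence type $k$ survives $R_{k-1}$ with probability at least $1-k\beta$.

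By symmetry and a union bound, with probability at least $1-k^2\beta=3/4$, every type $j$ survives $\bigcap_{l\ne j}G_l$. In that case each type $j$ has a witness $(x_j,i_j)$ with $x_j\in\Phi:=R_k$. The bits $i_j$ are also distinct, because $G_l$ mentions $i_l$ but does not mention $i_j$ for $j\neq l$.

*Terms rarely mention many of these bits.* Call a term $C$ of $P$ *reachable* if some $x\in X\cap Q$ violates at most $k+d$ of its literals. Fixing $\mathrm{var}(C)$ as in $x$ is then a legal move. It removes every type whose bit lies in $\mathrm{var}(C)$, so $\Pr[i_j\in\mathrm{var}(C)]<\beta$.

Thus a reachable term mentions $i_j$ for $d$ or more indices $j$ with probability at most $(k\beta)^d\le2^{-d}$. By (1), we can fix a draw for which the witnesses $x_j\in\Phi$ exist and such terms have weight at most $1/50$. Discard these terms.

*A random point gives a contradiction.* Choose $z\in\Phi$ uniformly. By (3), with probability at least $1-2k\eta=3/4$, all of $I=\{i_1,\dots,i_k\}$ is sensitive at $z$. Call a term bad if it has at least $d$ literals outside $\mathrm{var}(\Phi)$ and $z$ satisfies all of them. This has probability at most $2^{-d}$. By (1), we can fix $z$ so that all of $I$ is sensitive and the bad terms have weight at most $1/50$. Discard them.

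Consider the subcube through $z$ with free bits $I$, and note that $I\subseteq\mathrm{var}(\Phi)$. A remaining term that does not vanish on this subcube agrees with $z$ outside $I$. It therefore has fewer than $d$ literals outside $\mathrm{var}(\Phi)$. The profile $x_1$ agrees with $z$ on $\mathrm{var}(\Phi)$, so it violates at most $k+d$ literals of the term. The term is thus reachable, and it mentions fewer than $d$ bits of $I$. Fact 2.1 now gives $k\le cd^2$, a contradiction. ■

**Theorem 3.5 (Length of the list)** *Every query $f$ satisfies $\log\mathrm{SL}(f)=O(L^{20}\log^4n)$.*

**Proof.** A rule $Q$ fires exactly on the set $X\cap Q$ of the round that appends it. So Algorithm 1 outputs a stable list for $f$, and no conjunction is appended twice. It remains to count the conjunctions that can occur.

Step 3 is described by $O(\log^2|\mathcal K|)$ bits. By Lemma 3.4, step 4 needs $O(k^2\log(n|\mathcal K|))=O(L^{11}\log^2n)$ moves. Each move is described by $O(L^9\log^2n)$ bits. These descriptions determine $Q$ without reference to $X$, so there are $2^{O(L^{20}\log^4n)}$ possible conjunctions. ■

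## 4 Utility

We now turn covers, and hence stable lists, into conjunctive queries. We then relate conjunctive queries to the number of users.

A *walk* visits the bits $1,\dots,n$ in order. At each bit, depending on the past, it takes a forced step or makes a *choice*. A choice is uniform in $\{0,1,*\}$. Let $T$ be the set of bits where $*$ is chosen. A conjunction is *alive* if no choice of $0$ or $1$ falsifies one of its literals.

**Lemma 4.1 (Walks)** *Suppose that every run makes at least $r\ge16$ choices. Then $|T|\ge r/6$ with probability at least $1/2$. Also, any fixed conjunction is alive and mentions at least $j$ bits of $T$ with probability at most $2^{-j}$.*

**Proof.** The number of stars among the first $r$ choices has mean $r/3$ and variance $2r/9$. Chebyshev's inequality gives the first claim.

For the second, follow the quantity $2^{|\mathrm{var}(C)\cap T|}\cdot\mathbf 1[C\text{ is alive}]$ along the walk. A choice at a bit of $C$ multiplies it by $0$, $1$ or $2$ with equal probabilities. Its final mean is therefore 1, and Markov's inequality applies. ■

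**Lemma 4.2 (From covers to conjunctive queries)** *Every query $f$ is a sum of $n^{O(\log^22\sigma(f))}$ conjunctions with coefficients $\pm1$.*

**Proof.** For an integer-valued function $g$, let $\|g\|$ be the least number of signed conjunctions, with repetition, that sum to $g$. Let $g^0$ and $g^1$ be its restrictions at its first bit $x_i$, and let $g^*=g^1-g^0$. Then
$$g=(1-x_i)g^0+x_ig^1=g^0+x_ig^*=g^1-(1-x_i)g^* .$$
So $\|g\|$ is at most the sum of any two of $\|g^0\|,\|g^1\|,\|g^*\|$.

Assume $f\not\equiv0$, and start a walk with $g=f$. If all three values are at least $\|g\|/(4n)$, make a choice and replace $g$ accordingly. Otherwise one of $\|g^0\|,\|g^1\|$ is at least $(1-\frac1{4n})\|g\|$, and we pass to that restriction by a forced step. The forced steps together lose a factor of at most 2.

At the end, $g$ is a nonzero integer with $|g|\le2^{|T|}$. It is the top coefficient of $f$ on the subcube with free bits $T$ defined by the run. A run with $j$ choices thus has $2^j\ge\frac12\|f\|(4n)^{-j}$. So every run makes at least $r=\lceil\log(\|f\|/2)/\log8n\rceil$ choices. If $r<16$ we are done.

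Otherwise fix a minimum cover, and let $d'=\lceil\log\sigma(f)\rceil+2$. By Lemma 4.1 and a union bound, in some run $|T|\ge r/6$ and no alive member of the cover mentions $d'$ bits of $T$. By Fact 2.2, some profile in the subcube of this run has at least $\sqrt{|T|}$ sensitive bits in $T$. The member covering that profile is alive and mentions all of them. Hence $r<6d'^2$, which gives the bound on $\|f\|$. ■

Theorem 3.5 already bounds $\sigma(f)$. A second walk gives the optimal bound.

**Lemma 4.3 (From conjunctive queries to covers)** *Every query $f$ satisfies $\log\sigma(f)=O(L^2\log n)$. The same holds with $\log(2+N(f))$ in place of $L$.*

**Proof.** For a set $Y$ of profiles, let $\sigma_i(Y)$ be the least number of conjunctions on bits $i,\dots,n$ such that each $y\in Y$ satisfies one that mentions all its sensitive bits in this range. Thus $\sigma_1(\{0,1\}^n)=\sigma(f)$. Also $\sigma_{n+1}(Y)$ is 1 for nonempty $Y$ and 0 otherwise.

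Let $Y^0$ and $Y^1$ split $Y$ by the value of bit $i$. Let $Y^*$ consist of the members at which $i$ is sensitive. Mentioning bit $i$ either always, or only for $Y^*$, gives
$$\sigma_i(Y)\le\sigma_{i+1}(Y^0)+\sigma_{i+1}(Y^1),\qquad \sigma_i(Y)\le\sigma_{i+1}(Y)+2\sigma_{i+1}(Y^*).$$

Start a walk with $Y=\{0,1\}^n$. If each of $Y^0,Y^1,Y^*$ has $\sigma_{i+1}$ at least $\sigma_i(Y)/(4n)$, make a choice among them. Otherwise one of $Y^0,Y^1,Y$ has $\sigma_{i+1}$ at least $(1-\frac1{2n})\sigma_i(Y)$, and we pass to it by a forced step. The forced steps lose a factor of at most 2. So every run ends with $Y\ne\emptyset$ and makes at least $r=\lceil\log(\sigma(f)/2)/\log4n\rceil$ choices. Assume $r\ge16$.

By Lemma 4.1 and (1), in some run $|T|\ge r/6$ and the alive terms of $P$ that mention at least $d$ bits of $T$ have weight at most $1/50$. Take $y$ in the final set $Y$. All of $T$ is sensitive at $y$. Terms that are not alive vanish on the subcube through $y$ with free bits $T$. Fact 2.1 gives $r/6\le cd^2$.

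For the second statement, replace $P$ by an exact combination with $N(f)$ terms, and $d$ by $\lceil\log(2+N(f))\rceil+8$. A union bound over the terms replaces (1). ■

**Lemma 4.4 (Small weight suffices)** *Let $g$ be a combination of weight $V$, and let $0<\varepsilon\le1$. With a single one-bit sketch of cost $\varepsilon$ per user, the average of $g$ over the database has an unbiased estimate with standard deviation $O(V/(\varepsilon\sqrt M))$.*

**Proof.** Publicly assign each user a term $C$ with probability $|c_C|/V$. Write $C$ as $x_B=v$. The user sketches $B$ with uniform rows in $\{\pm1\}$ and publishes $s=R_{x_B}$, negated with probability $1/(1+e^\varepsilon)$.

Let $\theta=(e^\varepsilon-1)/(e^\varepsilon+1)$. Given $C$, the mean of $sR_v$ is $\theta\,C(x)$. So $V\,\mathrm{sign}(c_C)\,sR_v/\theta$ has mean $g(x)$ and absolute value $V/\theta$. Average this over the users. ■

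The converse holds for every estimator. Its proof is in Appendix A.

**Lemma 4.5 (Small weight is necessary)** *If a scheme with budget $\varepsilon$ and $M$ users answers $f$, then $W(f)\le2+12e^\varepsilon M^2$.*

**Theorem 4.6 (Characterization)** *Let $f:\{0,1\}^n\to\{0,1\}$, and let schemes be as in Section 2.*

*(a) If a scheme with budget $\varepsilon$ and $M$ users answers $f$, then with $\lambda=\varepsilon+\log2M$,*
$$\sigma(f)\le2^{O(\lambda^2\log n)}\qquad\text{and}\qquad\mathrm{SL}(f)\le2^{O(\lambda^{20}\log^4n)} .$$

*(b) If $f$ has a stable list or a cover of size $S$, then $f$ is a sum of $Z=n^{O(\log^22S)}$ conjunctions with coefficients $\pm1$. For $0<\varepsilon\le1$, a scheme with budget $\varepsilon$ estimates its answer without bias and with standard deviation $O(Z/(\varepsilon\sqrt M))$.*

*(c) If $U$ and $U'$ are any two of $M(f)$, $N(f)$, $\mathrm{SL}(f)$ and $\sigma(f)$, then $\log(2+U)\le(\log(2+U')+\log n)^{O(1)}$.*

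**Proof.** Lemma 4.5 gives $L=O(\lambda)$, so (a) follows from Lemma 4.3 and Theorem 3.5. Part (b) follows from Lemmas 4.2 and 4.4.

For (c), part (a) bounds $\mathrm{SL}$ in terms of $M$, we have $\sigma\le\mathrm{SL}$, and (b) bounds $M$ and $N$ in terms of $\sigma$. Lemma 4.3 bounds $\sigma$ in terms of $N$. ■

### 4.1 Easy and hard queries

**Decision trees** The leaves of a decision tree, in any order, form a stable list. This includes the interval queries of [10].

**Pairwise preferences** Let a profile record the user's preference within each pair of $q$ candidates. Ask whether some candidate wins all its comparisons. This is the Sink function of [5]. It is a sum of $q$ disjoint conjunctions, but its decision trees have $2^{\Omega(q)}$ leaves [3].

It has a stable list of length $O(q^6)$. First list the rules "candidate $v$ wins everything", with output 1. In any other profile, a comparison is sensitive only if it is the sole loss of some candidate. At most three candidates have exactly one loss, since $j$ candidates have $\binom j2$ losses among themselves. So continue, for $j=3,2,1,0$, with all rules "these $j$ candidates each lose exactly to these opponents", with output 0.

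**Sums of attributes** Let $a$ and $b$ be $q$-bit integers, and let $f=\mathbf 1[a+b<2^q]$. Scanning from the highest position, output 1 if $a_i=b_i=0$ and output 0 if $a_i=b_i=1$, with default 1. This is a decision list of length $2q+1$, but it is not stable.

**Proposition 4.7 (Sums are hard)** *This query has $\sigma(f)\ge2^q$, $N(f)\ge2^{q/2-1}$ and $M(f)\ge2^{\Omega(\sqrt q)}$.*

**Proof.** At each of the $2^q$ profiles with $a+b=2^q-1$, every zero bit is sensitive. A conjunction that fixes all the zeros of one such profile excludes the others. So $\sigma(f)\ge2^q$.

Now set each pair $(a_i,b_i)$ independently and uniformly to one of $(0,1)$, $(1,0)$, $(*,1)$, $(1,*)$. Then $f$ becomes the NOR of the set $T$ of starred bits, and $|T|\ge q/2$ with probability at least $1/2$.

For a conjunction $C$, consider $2^{|\mathrm{var}(C)\cap T|}\cdot\mathbf 1[C\text{ is not falsified}]$. This is a product of independent factors, one per pair. A factor has mean 1 if $C$ has no negative literal on the pair, and mean at most $3/4$ otherwise. So $C$ is not falsified and mentions at least $j$ stars with probability at most $2^{-j}$.

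Since NOR has full degree, $N(f)2^{-q/2}\ge1/2$. By (1) and Fact 2.1, $q/2\le cd^2$. Hence $W(f)\ge2^{\Omega(\sqrt q)}$, and Lemma 4.5 applies. ■

The substitution in Appendix E of [10] therefore cannot answer this query with polynomially many users at a constant privacy budget.

**Queries beyond few conjunctions** Sketches do answer some queries that need superpolynomially many conjunctions. Split $n=mb$ bits into $m$ groups of size $b\ge2$. Let $f=1$ when every group contains at most one 1.

**Proposition 4.8 (The loss is necessary)** *This query has $M(f)\le2^{O(\sqrt m)}$, while $\sigma(f)\ge b^m$ and $N(f)\ge b^m$.*

The proof is in Appendix B. For $b\ge m$, it shows that the bound on $\sigma$ in Theorem 4.6(a) is tight up to the constant in the exponent. For $b=2^{\sqrt m}$, it gives $M(f)=n^{O(1)}$ and $N(f)=n^{\Omega(\log^2n)}$. Appendix B also shows that the exponent 2 in Theorem 4.6(b) cannot be lowered.

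## 5 Conclusions and open problems

Up to quasi-polynomial factors, the total Boolean queries that subset sketches with random tables can answer are those with short stable lists. To show that a query is out of reach, it is enough to show that its sensitive bits have no small cover, and this method applies to every query that is out of reach.

The exponents in Theorem 3.5 are probably far from optimal. Is $\log\mathrm{SL}(f)=O(L^2\log n)$, as for covers? It would also be useful to replace stability by an efficiently checkable condition on the list. Finally, is every query with small $N(f)$ a quasi-polynomial formula built from conjunctions by disjoint unions and differences of nested sets? In such a language the number of conjunctive queries would be linear in the length.

## A Proof of Lemma 4.5

Assume $W>2$, and put $W'=W/2-1$.

**Two populations** Let $\mathcal G$ be the set of functions $g+a$, where $g$ is a combination of weight at most $W'$ and $a\in\mathbb R$. No member is within $1/3$ of $f$. Such a member would have $|a|\le W'+4/3$, and hence weight at most $2W'+4/3<W$.

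The set $\mathcal G$ is closed and convex. So there is a $\psi$ with $\sum_x|\psi(x)|=1$ and $\langle\psi,f-g\rangle>1/3$ for all $g\in\mathcal G$. Since $\mathcal G$ contains all constants, $\psi$ sums to zero. Write $2\psi=\mu-\nu$ for probability distributions $\mu$ and $\nu$, and let $\gamma=\max_C|\mu(C)-\nu(C)|$. Taking $g=\pm W'C$ gives
$$E_\mu f-E_\nu f>2/3+W'\gamma. \tag{4}$$
In particular, $\gamma<1/(3W')$.

**One user** Fix the history before a user acts. Let the user's sketches have subsets $B_j$ and costs $\varepsilon_j$.

For one sketch, put $\bar\pi(s)=E_R\,\pi(s\mid R)$. Take as reference distribution a random table together with an independent message drawn from $\bar\pi$. Under profile $x$, the table and message have density $\Lambda_{j,x}=\pi(s\mid R_{x_{B_j}})/\bar\pi(s)$ relative to the reference. This density is at most $e^{\varepsilon_j}$ and has mean 1 for each fixed $s$. Different rows are independent, so
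$$E[\Lambda_{j,x}\Lambda_{j,x'}]=\alpha_j+\kappa_j\mathbf 1[x_{B_j}=x'_{B_j}],\qquad \alpha_j,\kappa_j\ge0,\quad\alpha_j+\kappa_j\le e^{\varepsilon_j}, \tag{5}$$
with $\alpha_j=1$. A flipped bit also satisfies (5). Take a uniform message as reference and let $\theta=(e^{\varepsilon_j}-1)/(e^{\varepsilon_j}+1)$. Then $\alpha_j=1-\theta^2$ and $\kappa_j=2\theta^2$.

Everything the user publishes has joint density $\Lambda_x=\prod_j\Lambda_{j,x}$. Let $\Lambda_\mu$ and $\Lambda_\nu$ be its averages over $x\sim\mu$ and $x\sim\nu$. For a set $J$ of sketches, let $B_J=\bigcup_{j\in J}B_j$. Multiplying out (5) gives
$$E(\Lambda_\mu-\Lambda_\nu)^2=\sum_J\ \prod_{j\in J}\kappa_j\prod_{j\notin J}\alpha_j\sum_{C:\ \mathrm{var}(C)=B_J}\big(\mu(C)-\nu(C)\big)^2 .$$
The conjunctions in the inner sum partition the profiles, so that sum is at most $2\gamma$. The whole expression is therefore at most $2\gamma e^\varepsilon$. By Cauchy–Schwarz, the user's publications under $\mu$ and under $\nu$ are within total variation distance $\sqrt{\gamma e^\varepsilon/2}$.

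**All users** Draw the $M$ profiles independently from $\mu$, or independently from $\nu$. Coupling the two runs user by user shows that the public data are within distance $M\sqrt{\gamma e^\varepsilon/2}$.

Clip the estimate to $[0,1]$, which cannot increase its error. By (4), its expectations in the two runs differ by more than $2/3-2\cdot\frac14=1/6$. Hence $M\sqrt{\gamma e^\varepsilon/2}>1/6$. With $\gamma<1/(3W')$, this gives $W'<6e^\varepsilon M^2$. ■

## B Tightness of the bounds

**Proof of Proposition 4.8** The query is an AND of copies of the threshold function used in [3], with inputs negated.

*Users.* For a uniformly random subset $A$ of a group, consider
$$\mathbf 1[A\text{ is all zero}]+\mathbf 1[\text{the rest of the group is all zero}]-\mathbf 1[\text{the group is all zero}].$$
Its expectation is a combination of weight at most 3. It equals 1 if the group has at most one 1, and $2^{1-j}$ if the group has $j\ge2$ ones. Let $u$ be the average of these combinations over the groups, and let $\rho=1-1/(2m)$. Then $u=1$ when $f=1$, and $0\le u\le\rho$ when $f=0$.

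Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D=\lceil4\sqrt m\rceil$. It is bounded by 1 on $[0,1]$, and $\mathsf T_D(1/\rho)\ge1+D^2/(2m)\ge8$. So $\mathsf T_D(u/\rho)/\mathsf T_D(1/\rho)$ is within $1/8$ of $f$.

The absolute values of the coefficients of $\mathsf T_D$ sum to at most $3^D$, the weight of $u/\rho$ is at most 6, and weight is submultiplicative. The approximation therefore has weight at most $18^D$. Lemma 4.4 gives $M(f)\le2^{O(\sqrt m)}$.

*Covers.* Consider the $b^m$ profiles with exactly one 1 in each group. At such a profile every zero is sensitive. The negative literals of a conjunction covering it are exactly its zeros. So $\sigma(f)\ge b^m$.

*Conjunctive queries.* Choose such a profile $x$ uniformly, and a uniform subset $T$ of its zeros. On the subcube through $x$ with free bits $T$, the query is the NOR of $T$. So any combination equal to $f$ has a term that mentions all of $T$ and agrees with $x$ outside $T$.

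Fix a term $C$ and a group. Suppose that $a$ positions of the group are not negative literals of $C$. The 1 of the group must fall among these positions, and each of the other $a-1$ must lie in $T$ exactly when $C$ mentions it. This has probability $(a/b)2^{1-a}\le1/b$. The groups are independent, so $C$ serves with probability at most $b^{-m}$. Hence $N(f)\ge b^m$. ■

**The cost of a stable list** Take an AND of $q$ ORs on disjoint sets of $q$ inputs, and replace each input by the XOR of two fresh bits. This is a query $f$ on $n=2q^2$ bits.

Every profile satisfies a conjunction of at most $2q$ literals on which $f$ is constant. Such a conjunction mentions all bits sensitive at that profile. Listing all of these conjunctions gives $\mathrm{SL}(f)\le(2n+1)^{2q}=2^{O(q\log q)}$.

Now, in each pair, leave a random one of the two bits free and give the other a random value. The restricted query always has degree $q^2$. A fixed term mentions all the free bits and is not falsified with probability at most $2^{-q^2}$. Hence $N(f)\ge2^{q^2}$, and $\log^2 2S$ in Theorem 4.6(b) cannot be replaced by any smaller power of $\log 2S$.
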